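# Testing Higher-order Clusterability under Parity Cuts Takes Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order clusterability, as defined by Li, Yang and Li, treats a triangle as cut by an edge set when the set contains some but not all of its edges. This paper asks what happens when a triangle is cut by an *odd* number of edges. Both rules generalize the ordinary graph cut, and the second leads to coboundary expansion. In dimension one, about $\sqrt n$ queries suffice once a conductance gap is allowed. We prove that in every dimension $d\ge2$ the parity version needs $\Theta(n)$ queries on bounded-degree graphs, for every gap, every number of clusters and sufficiently small proximity parameter, even with quantum queries. For triangles, the bound holds on clique complexes that are arbitrarily good local spectral expanders.

## 1 Introduction

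### 1.1 Motivation

Li, Yang and Li [24] brought clique structure into the testing of graph clusterability. They require each cluster to induce a colorful expander [20], so that every splitting of its edges into two classes leaves many triangles with both colors. Their tester examines this condition by random walks.

Triangles can hold a cluster together in another way. Mark each edge of a social network as friendly or hostile, and call a triangle unbalanced if it has an odd number of hostile edges. One would like a marking with few unbalanced triangles to be close to a division of the cluster into two factions. This condition is coboundary expansion [15,25]. It replaces colorful cuts by parity cuts, and for sets of vertices the two kinds of cut coincide.

It is therefore natural to ask whether higher-order clusterability can be tested with sublinearly many queries under parity cuts. We show that it cannot, even when the input is promised to be a colorful expander.

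### 1.2 Related Work

**Previous work on testing expansion and clusterability.** Testing graph expansion needs $\Omega(\sqrt n)$ queries [14]. With $\tilde O(n^{1/2+\mu})$ queries one can separate conductance $\phi$ from graphs far from conductance $\Omega(\mu\phi^2)$, for every fixed proximity parameter [18,27]. Related testers handle several clusters [9,10] and disconnected graphs [26]. The lower bounds in [9,26] have exponents above $1/2$, which approach $1/2$ as the gap grows. The quantum exponent for large gaps is $1/3$ [1,23]. The lower bound stated in [24] for higher dimensions is again $\Omega(\sqrt n)$.

**Previous work on topology and testing.** Kaufman and Lubotzky [19] interpret coboundary expansion as testability of a cochain on a known complex. In our problem the complex is the unknown. Real Betti numbers of bounded-degree complexes can be estimated within $\epsilon n$ by constantly many queries [12], and very large Betti numbers are testable in dense graphs [30]. Neither result measures expansion. Gundert and Wagner [16] separated spectral from coboundary expansion in unbounded degree. Bounded-degree coboundary expanders were constructed in [8,22] for $d=2$ and in the preprint [28] for $d\ge3$. Our theorem depends on [28] only when $d\ge3$.

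**Sources of the methods.** Linear lower bounds from sparse linear systems go back to [4,5]. Limited independence extends such bounds to quantum queries [2,3,7]. Our code is the dual of an expander code [29]. Encoding a matrix in a complex is standard [11], and our construction for triangles draws on coset complexes [21] and complexes of groups [6].

These methods leave two obstacles. A standard encoding acquires unwanted cohomology from the cycles of the constraint graph, so we place the system along a prescribed coboundary expander. Attaching the usual gadgets also destroys expansion of links, so for triangles we encode the system by cosets.

### 1.3 Contributions

1. A parity version of testing higher-order clusterability, compatible with the graph problem.
2. An optimal $\Omega(n)$ classical and quantum lower bound in every dimension $d\ge2$, for an arbitrary conductance gap. It covers testing coboundary expansion and cosystolic expansion.
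3. For $d=2$, hard instances that are clique complexes with arbitrarily good local spectral expansion.

### 1.4 Organization of the paper

Section 2 defines the problem. Section 3 derives the lower bound from a theorem that turns linear systems into graphs. Section 4 proves that theorem for triangles, and Section 5 concludes. The appendix contains the remaining proofs, including the construction for $d\ge3$.

## 2 Preliminary and Problem Statement

### 2.1 Expansion of clique complexes

For a complex $X$, let $X_i$ be its set of $i$-faces. The complex $X^d(G)$ consists of the cliques of $G$ with at most $d+1$ vertices. It is *pure* if every face lies in a $d$-face.

An $i$-cochain $f$ is a subset of $X_i$, identified with a function $X_i\to\mathbb F_2$, and $|f|$ is its size. Writing $\deg_d(\tau)$ for the number of $d$-faces containing $\tau$, put
$$\|f\|=\sum_{\tau\in f}\deg_d(\tau)\Big/\sum_{\tau\in X_i}\deg_d(\tau).$$

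The *colorful cut* $\operatorname{Col}(f)$ consists of the $(i+1)$-faces having $i$-faces both inside and outside $f$. The *parity cut* $\delta f$ consists of those having an odd number of $i$-faces in $f$. The cocycles are $Z^i=\ker\delta$. The coboundaries $B^i\subseteq Z^i$ are the image of $\delta$, with $B^0$ the constant functions. We write $\operatorname{dist}(f,B)=\min_{g\in B^i}|f+g|$.

**Definition 1 (Expanders).** A $d$-dimensional complex is

- a *$\psi$-colorful expander* if $\|\operatorname{Col}(f)\|\ge\psi\min\{\|f\|,1-\|f\|\}$ for all $i$-cochains with $0\le i<d$;
- a *$\psi$-coboundary expander* if $\|\delta f\|\ge\psi\min_{g\in B^i}\|f+g\|$ for all $i$-cochains with $0\le i<d$;
- a *$\psi$-cocycle expander* if $\|\delta f\|\ge\psi\min_{g\in Z^{d-1}}\|f+g\|$ for all $(d-1)$-cochains.

Cosystolic expansion [13] lies between the last two notions.

A pure 2-complex is a *$\lambda$-local spectral expander* if the random walks on its vertex links and on its 1-skeleton, weighted by $\deg_2$, have second largest eigenvalue at most $\lambda$. A *gallery* is a sequence of $d$-faces in which consecutive ones share a $(d-1)$-face.

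We write $a\lesssim b$ for $a=O(b)$. Hidden constants may depend on $d$, $\lambda$ and the degree bound, but on no other parameter. On a pure bounded-degree complex with $n$ vertices, $\|f\|=\Theta(|f|/n)$.

### 2.2 Testing parity clusterability on bounded-degree graphs

The input $G$ has $n$ vertices and degree at most $d_{\max}$. A query $(v,j)$ returns the $j$th neighbor of $v$, if there is one. A quantum algorithm may query in superposition. The graph is *$\epsilon$-far* from a property if no graph with that property and the same degree bound is within $\epsilon d_{\max}n$ edge changes.

**Definition 2 (Parity cluster).** Consider a partition of the vertices into at most $k$ parts, each satisfying $\|\delta P\|\le\psi_{out}\|P\|$ in $X^d(G)$. It is a *strong $(k,\psi,\psi_{out})$-cluster* if each $X^d(G[P])$ is a $\psi$-coboundary expander. It is a *weak* one if each is a $\psi$-cocycle expander.

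**Definition 3 (Testing $d$-dimension parity clusterability).** Given $k,\psi_{out},\epsilon$ and $\psi^*\le\psi_{in}$, a tester must, with probability at least $2/3$,

- **accept** if $G$ has a strong $(k,\psi_{in},\psi_{out})$-cluster;
- **reject** if $G$ is $\epsilon$-far from having a weak $(k,\psi^*,\psi_{out})$-cluster.

The smaller threshold $\psi^*$ and the use of weak clusters both make the tester's task easier. Our accepted instances use a single part, so the lower bound also holds if the further external conditions of [24] are imposed.

## 3 Analysis of Compatibility and Lower Bound

### 3.1 Compatibility with colorful expansion

For a vertex set $f$ we have $\delta f=\operatorname{Col}(f)$. Thus for $d=1$, both $\psi$-coboundary and $\psi$-colorful expansion mean conductance at least $\psi/2$. In higher dimensions, the next lemma will show that all our instances form a single good cluster in the sense of [24].

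**Lemma 1.** Let $X$ be a pure bounded-degree $d$-complex in which any two intersecting $d$-faces are joined by a gallery of length $O(1)$. If $\operatorname{dist}(f,B)\lesssim|\delta f|$ for all 0-cochains, then $X$ is an $\Omega(1)$-colorful expander. (See Appendix A.1.)

### 3.2 Hard linear systems on a prescribed expander

Fix a constant $\rho$ such that $1/\rho\ge10$ is an integer. A *base graph* is a loopless graph $\Lambda=(V,E)$ with positive integer edge weights $w(e)$, weighted degrees $1\le D_v\le D=O(1)$, and second largest random walk eigenvalue at most $\rho/8$. Put $N=|V|$.

For a multiple $r$ of $1/\rho$, let $m_v=\rho rD_v$. Given linear maps $A_{v,e}:\mathbb F_2^{m_v}\to\mathbb F_2^{rw(e)}$ for $v\in e$, define
$$(Ax)_e=A_{u,e}x_u+A_{v,e}x_v\qquad(e=uv).$$
For vectors indexed by vertices or edges, $|\cdot|$ counts nonzero blocks. For a word $b\in\prod_e\mathbb F_2^{rw(e)}$, put
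$$\beta(b)=\min_x|Ax+b|/|E|.$$

**Lemma 2.** For some $r=r(\rho,D)$, the maps can be chosen with the following properties. (See Appendix A.2.)

- **(a)** For a set $F$ of edges at $v$, the map $(A_{v,e})_{e\in F}$ is injective if $w(F)\ge2\rho D_v$, and surjective if $w(F)\le\rho D_v/2$.
- **(b)** $|Ax|\ge|x|/(4D)$ for every $x$.
- **(c)** For uniform $x$, any set of at most $\rho N/(16D)$ blocks of $Ax$ is jointly uniform.
- **(d)** Some word $b$ has $\beta(b)\ge1/(2D)$.

Fix these maps and an orientation of $E$. An *assignment* $\xi$ gives each vertex a value $\xi_v=(x_v,y_v)$ in $U_v=\mathbb F_2^{m_v}\times\mathbb F_2$. The constraint of the edge $e=(u,v)$ is
$$(A_{u,e}x_u+y_ub_e,\ y_u)=(A_{v,e}x_v,\ y_v).\tag{1}$$
Denote its two sides by $M_{u,e}\xi_u$ and $M_{v,e}\xi_v$. Let $\operatorname{viol}(\xi)$ be the number of violated edges.

**Lemma 3.** Every assignment satisfies $\beta(b)|\xi|\lesssim\operatorname{viol}(\xi)$. Some assignment with $y\equiv1$ has $\operatorname{viol}(\xi)=\beta(b)|E|$.

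*Proof.* Since $\Lambda$ is an expander, $y$ differs from a constant $\eta$ at $O(\operatorname{viol}(\xi))$ vertices. Hence $|Ax+\eta b|\lesssim\operatorname{viol}(\xi)$. If $\eta=0$, Lemma 2(b) gives $|\xi|\lesssim\operatorname{viol}(\xi)$. If $\eta=1$, then $\beta(b)|E|\lesssim\operatorname{viol}(\xi)$, while $|\xi|\le2|E|$. For the second statement, take $x$ attaining $\beta(b)$. ∎

### 3.3 Lower bound of testing parity clusterability

The following theorem turns $\beta(b)$ into the expansion of a clique complex.

**Theorem 1 (Realization).** For every $d\ge2$ there are arbitrarily large base graphs and, for each word $b$, a bounded-degree graph $G_b$ on a common set of $n=\Theta(N)$ vertices, with the following properties in $X^d(G_b)$.

- **(R1)** Each adjacency list is determined by a fixed set of $O(1)$ blocks of $b$.
- **(R2)** The complex is pure, and intersecting $d$-faces are joined by galleries of length $O(1)$.
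- **(R3)** $\operatorname{dist}(f,B)\lesssim|\delta f|$ for every $i$-cochain with $i<d-1$.
- **(R4)** $\beta(b)\operatorname{dist}(f,B)\lesssim|\delta f|$ for every $(d-1)$-cochain.
- **(R5)** Some $(d-1)$-cochain has $|\delta f|\lesssim\beta(b)N$ and $\operatorname{dist}(f,B)\ge N/2-\beta(b)|E|$.

For $d=2$ and any prescribed $\lambda>0$, all these complexes can be made $\lambda$-local spectral expanders. (See Section 4 and Appendix A.5.)

**Theorem 2 (Lower Bound).** For every $d\ge2$ and every sufficiently large constant $d_{\max}$, there are $\psi_0,c\in(0,1)$ such that the following holds for infinitely many $n$. Let $k\ge1$ and
$$\frac1{cn}\le\psi^*\le\psi_{in}\le\psi_0,\qquad \epsilon+\psi_{out}\le c\psi^*.$$
Then there are two distributions on $n$-vertex graphs of degree at most $d_{\max}$ such that:

1. under the first, $X^d(G)$ is always a $\psi_0$-coboundary expander;
2. under the second, $G$ is always $\epsilon$-far from having a weak $(k,\psi^*,\psi_{out})$-cluster;
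3. under both, $X^d(G)$ is always a pure $\psi_0$-colorful expander;
4. every classical or quantum algorithm making at most $cn$ queries has exactly the same acceptance probability on both.

For $d=2$ and any prescribed $\lambda>0$, both distributions can be supported on $\lambda$-local spectral expanders, with the constants depending on $\lambda$.

Reading the input takes $d_{\max}n$ queries, so the query complexity in this range is $\Theta(n)$.

*Proof.* **The distributions.** Let $c_1$ be a small constant, and take $c$ much smaller than $c_1$. Choose $b_1$ with $\beta(b_1)\ge1/(2D)$. Changing one block changes $\beta$ by at most $1/|E|$. Zeroing the blocks of $b_1$ one at a time therefore gives a word $b_0$ with
$$c_1\psi^*/2\le\beta(b_0)\le c_1\psi^*.$$
The two distributions are $G_{b_1+Ax}$ and $G_{b_0+Ax}$ for uniform $x$. Adding $Ax$ does not change $\beta$. Item 1 follows from (R3) and (R4), and item 3 from Lemma 1.

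**Indistinguishability.** By (R1), every matrix entry of the query unitary depends on $O(1)$ blocks of $b$. Expanding the matrix products as in [3], the acceptance probability after $q$ queries is a sum of functions of $O(q)$ blocks each. For $q\le cn$, Lemma 2(c) shows that each summand has the same expectation under both distributions. Classical algorithms are a special case. This proves item 4.

**A cluster would have one giant part.** Let $G$ come from the second distribution. Put $\beta=\beta(b_0)$ and $m=(\epsilon+\psi_{out})n$. Suppose that a graph $G'$ within $\epsilon d_{\max}n$ changes has a weak cluster.

All but $O(\epsilon n)$ edges of $G$ still lie in a $d$-face of $G'$, and thus have norm $\Omega(1/n)$ there. The edges between parts have total norm at most $\psi_{out}$. So $O(m)$ edges of $G$ join different parts. By (R3) with $i=0$, the parts of size at most $n/2$ have total size $O(m)$. Hence one part $P$ misses only $O(m)$ vertices.

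**The giant part cannot expand.** Let $G''=G'[P]$. Call a face *common* if it lies in a $d$-face belonging to both $X^d(G)$ and $X^d(G'')$. By purity of $X^d(G)$ and the degree bound, each complex has $O(m)$ faces that are not common. In $X^d(G'')$, every face has norm $O(1/n)$, and common faces have norm $\Theta(1/n)$.

Transfer cochains between the complexes by keeping their values on common faces and using zero elsewhere. This preserves their coboundaries on common $d$-faces.

Take $f$ from (R5). Its transfer $f''$ has $|\delta f''|\lesssim\beta n+m$. Cocycle expansion gives a cocycle $g''$ with $\|f''+g''\|\le\|\delta f''\|/\psi^*$. Its transfer $g$ back to $G$ satisfies
$$|\delta g|\lesssim m,\qquad |f+g|\lesssim(\beta n+m)/\psi^*.$$
For small $c_1$, applying (R5) to $f$ and (R4) to $g$ gives
$$\frac N4\le\operatorname{dist}(f,B)\le|f+g|+\operatorname{dist}(g,B)\lesssim\frac{\beta n+m}{\psi^*}+\frac m\beta\lesssim\Big(c_1+\frac c{c_1}\Big)n.$$
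Choosing first $c_1$ and then $c$ small gives a contradiction. This proves item 2. ∎

## 4 Construction of Triangle-based Hard Instances

### 4.1 Design of the graphs

Choose $\rho\le\lambda/3$, with $1/\rho\ge10$ an integer. We build $G_b$ over a fixed host complex. In a partite complex, the *type* of a face is the set of parts it meets.

**Lemma 4.** There are arbitrarily large pure 3-partite 2-dimensional clique complexes $X$ of bounded degree with the following properties, where $w(e)=\deg_2(e)$ and $D_v=\sum_{e\ni v}w(e)$. (See Appendix A.4.)

- **(H1)** The number of triangles containing a face depends only on its type.
- **(H2)** $X$ is a $\rho/8$-local spectral expander.
- **(H3)** $2\le w(e)\le\rho D_v/4$ whenever $v\in e$, and each vertex link stays connected after deleting two vertices.
- **(H4)** $\operatorname{dist}(f,B)\lesssim|\delta f|$ for all 1-cochains.

Take the weighted 1-skeleton of $X$ as the base graph, and fix $b$.

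Let $L_v=U_v^*$ and $L_e=(\mathbb F_2^{rw(e)+1})^*$ be the spaces of linear forms at a vertex and on an edge. By Lemma 2(a) and (H3), the map $M_{v,e}$ is surjective, so it embeds $L_e$ in $L_v$. The last coordinate form becomes $y_v$. The same lemma gives
$$\sum_{e\in F}L_e=L_v\quad\text{for every set $F$ of edges at $v$ with }w(F)\ge2\rho D_v.\tag{2}$$

For a triangle $t=uvz$, form $\Gamma_t$ from $L_u\oplus L_v\oplus L_z$ by identifying the two copies of $L_e$ for each edge $e\subset t$. Two edges at $v$ have total weight at most $\rho D_v/2$. Their coordinate forms are therefore independent in $L_v$, with the shared form $y_v$ counted once. Extend them to a basis of $L_v$, and do likewise at $u$ and $z$.

We obtain a basis of $\Gamma_t$ in which $L_u,L_v,L_z$ are coordinate subspaces. Their pairwise intersections are the edge spaces, and their common intersection is $\{0,y\}$. By (H1), $\dim\Gamma_t$ is independent of $t$ and $b$.

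Set $\Omega=\bigoplus_{t\in X_2}\Gamma_t$ and
$$K_v=\{\omega\in\Omega:\text{ there is }g\in L_v\text{ with }\omega_t=g\text{ for all }t\ni v\}.$$
Let $\gamma_v:K_v\to L_v$ return this element $g$. Two facts follow from the definitions.

- **(F1)** $\ker\gamma_v=\bigoplus_{t\not\ni v}\Gamma_t$.
- **(F2)** For $e=uv$, the maps $\gamma_u$ and $\gamma_v$ agree on $K_u\cap K_v$ and map it onto $L_e$.

In (F2), agreement is read in any triangle containing $e$. For surjectivity, put $g\in L_e$ in every coordinate whose triangle meets $e$.

**Definition 4 (The graph $G_b$).** The vertices are the pairs $[v,\omega]=(v,\omega+K_v)$. For every $uv\in X_1$ and $\omega\in\Omega$, join $[u,\omega]$ to $[v,\omega]$.

Each fiber $\Omega/K_v$ has bounded size, independent of $b$. It is determined by the blocks of $b$ on triangles containing $v$, and we number its elements using only those blocks. The degree is therefore bounded, and (R1) holds.

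### 4.2 Correctness Analysis

**Lemma 5.** Every triangle of $G_b$ has the form $\{[v,\omega]:v\in t\}$ with $t\in X_2$. Uniform $t$ and $\omega$ give a uniform triangle.

*Proof.* A triangle of $G_b$ projects to a 3-clique of $X$, hence to a face $t=uvz$. Its three cosets intersect pairwise. Their projections to $\Gamma_t$ are pairwise intersecting cosets of coordinate subspaces. Each such coset fixes some coordinates, and no two conflict, so all three have a common point.

Choose representatives $\omega^u,\omega^v,\omega^z$ that agree in coordinate $t$. Adjacency gives $\omega^u+\omega^v=\kappa_u+\kappa_v$ with $\kappa_u\in K_u$ and $\kappa_v\in K_v$. Coordinate $t$ shows that $\gamma_u(\kappa_u)=\gamma_v(\kappa_v)\in L_{uv}$. Thus $\omega^u$ and $\omega^v$ agree on every triangle containing $uv$. The same holds for the other two pairs. Hence some $\omega$ agrees with each representative on all triangles containing its vertex. By (F1), it represents all three cosets.

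The triangles over $t$ now correspond to $\Omega/(K_u\cap K_v\cap K_z)$. This space has dimension $s\dim\Gamma_t-1$, where $s$ counts the triangles meeting $t$. By inclusion–exclusion and (H1), $s$ is independent of $t$. ∎

**Lemma 6.** For large $N$, the complex $X^2(G_b)$ is a $3\rho$-local spectral expander.

*Proof.* The complex is pure because $X$ is. By translation it suffices to treat the link of $[v,0]$. A uniform edge of this link comes from a uniform edge $uz$ in the link of $v$ and a uniform $\kappa\in K_v$.

View a real function on the link as $\Phi(u,\kappa)$, invariant in $\kappa$ under $K_u\cap K_v$. Expand it in the $\pm1$-valued characters of $K_v$:
$$\Phi(u,\kappa)=\sum_\chi\Phi_\chi(u)\chi(\kappa).$$
The function $\Phi_\chi$ is supported on the set $S_\chi$ of those $u$ for which $\chi$ is trivial on $K_u\cap K_v$.

Let $\pi(u)=w(uv)/D_v$. We claim that $\pi(S_\chi)<2\rho$ for $\chi\ne1$. Otherwise $S_\chi$ has at least eight vertices by (H3), so each triangle $t\not\ni v$ misses one of them. By (F1), $\chi$ is trivial on $\ker\gamma_v$. By (F2) and (2), it is then trivial on all of $K_v$, a contradiction.

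For $\chi\ne1$, (H2) and Cauchy–Schwarz give
$$\mathbb E_{uz}\,\Phi_\chi(u)\Phi_\chi(z)\le\big(\pi(S_\chi)+\rho/8\big)\mathbb E_\pi\Phi_\chi^2\le3\rho\,\mathbb E_\pi\Phi_\chi^2.$$
If $\Phi$ has mean zero, (H2) gives the last bound for $\chi=1$ as well. Summing over characters proves the bound for links.

For the 1-skeleton, use the characters of $\Omega$, with $S_\chi=\{u:\chi|_{K_u}=1\}$. A nontrivial character is nontrivial on some $\Gamma_t$, so $S_\chi\subseteq t$ by (F1). This set has stationary mass $O(1/N)$, and the same calculation applies. ∎

Connectivity of links gives (R2), and expansion of the 1-skeleton gives (R3). The main step is to recover an almost-solution of (1) from an almost-cocycle.

**Lemma 7.** Property (R4) holds.

*Proof.* Let $f$ be a 1-cochain and put $a=|\delta f|$. For a host edge $e=uv$, let $f^\omega(e)$ be the value of $f$ on $\{[u,\omega],[v,\omega]\}$. It depends only on the coordinates $\omega_t$ with $t\cap e\ne\emptyset$.

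**Step 1: cocycles near one triangle.** Let $h$ be a cocycle of $X$ supported on edges meeting a triangle $t$. We show that $h=\delta\varphi$ for some $\varphi$ supported on $t$.

Fix $v\in t$. If $z,z'\notin t$ are adjacent in the link of $v$, then $h(vz)=h(vz')$. By (H3), all values $h(vz)$ with $z\notin t$ are equal. Call this value $\varphi(v)$. An edge $uv\subset t$ lies in a second triangle $uvz$, and so $h(uv)=\varphi(u)+\varphi(v)$.

**Step 2: local potentials.** For $T\subseteq X_2$, let $\omega|_T$ be $\omega$ with the coordinates outside $T$ set to zero. Put
$$f_T^\omega=\sum_{T'\subseteq T}f^{\omega|_{T'}},\qquad\text{so that}\qquad f^\omega=\sum_Tf_T^\omega.$$
The term $f_T^\omega$ depends only on coordinates in $T$. It vanishes on $e$ unless $e$ meets every member of $T$.

Call a nonempty $T$ *bad* if $\delta f_T^\omega\ne0$ for some $\omega$. In that case some host triangle lies below a face of $\delta f$ and meets every member of $T$. There are thus $O(a)$ bad sets, and their terms affect $O(a)$ host edges.

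For any other nonempty $T$, Step 1 applies to $f_T^\omega$ with each $t\in T$. Two resulting potentials differ by a constant function supported on at most six vertices, so they are equal. We obtain a potential supported on $\bigcap_{t\in T}t$ that depends only on coordinates in $T$.

Finally, $f_\emptyset^\omega=f^0$ has $|\delta f^0|\le a$. By (H4), it agrees with a coboundary outside $O(a)$ edges.

Adding these potentials gives functions $\varphi_v:\Omega\to\mathbb F_2$, each depending only on the coordinates $t\ni v$, such that
$$f^\omega(uv)=\varphi_u(\omega)+\varphi_v(\omega)\quad\text{for all }\omega\tag{3}$$
outside a set of $O(a)$ host edges. Call $v$ *clean* if (3) holds on all its edges.

**Step 3: constant derivatives.** For $g\in L_v$, choose $\kappa\in K_v$ with $\gamma_v(\kappa)=g$ and put
$$\nabla_g\varphi_v(\omega)=\varphi_v(\omega+\kappa)+\varphi_v(\omega).$$
By (F1), the choice of $\kappa$ does not matter.

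Let $v$ be clean, $e=uv$ and $g\in L_e$. The left side of (3) is invariant under $K_u\cap K_v$, so (F2) gives
$$\nabla_g\varphi_v=\nabla_g\varphi_u.\tag{4}$$
One side depends only on triangles containing $v$, and the other only on triangles containing $u$. Hence both depend only on triangles containing $e$.

The other edges at $v$ of the same type as $e$ have total weight $D_v/2-w(e)\ge2\rho D_v$. By (2), we can write $g=\sum_jg_j$ with $g_j\in L_{e_j}$ for such edges $e_j$. Then $\nabla_g\varphi_v$ is a sum of translates of the functions $\nabla_{g_j}\varphi_v$. It therefore depends only on triangles containing some $e_j$.

No triangle contains both $e$ and an $e_j$, so $\nabla_g\varphi_v$ is constant. Since the edge spaces span $L_v$, this holds for every $g\in L_v$. The constant is additive in $g$ and defines an element $\xi_v\in L_v^*=U_v$.

**Step 4: decoding.** Set $\xi_v=0$ at the remaining vertices. By (4), every edge between clean vertices satisfies (1). Lemma 3 gives $\beta(b)|\xi|\lesssim a$.

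At a clean vertex with $\xi_v=0$, the function $\varphi_v$ is $K_v$-invariant, so it is a function on the fiber over $v$. Use these functions, and zero on all other fibers, as a 0-cochain of $G_b$. By (3), its coboundary differs from $f$ on $O(a+|\xi|)$ edges. ∎

**Lemma 8.** Property (R5) holds.

*Proof.* Take the assignment with $y\equiv1$ from Lemma 3. Extend each linear form $\xi_v\circ\gamma_v$ on $K_v$ to a linear form $\ell_v$ on $\Omega$. Over a satisfied edge $uv$, put
$$f(\{[u,\omega],[v,\omega]\})=\ell_u(\omega)+\ell_v(\omega).$$
This is well defined by (F2). Put $f=0$ over violated edges. Then $\delta f$ vanishes over every triangle with no violated edge, so $|\delta f|\lesssim\beta(b)N$.

Let $v$ meet no violated edge, and let $t_1,\dots,t_s$ be its triangles. Let $\omega_j$ equal $y$ in coordinates $t_1,\dots,t_j$ and zero elsewhere. Choose a neighbor $z_j\notin t_j$ of $v$. By (F1), $G_b$ contains the walks
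$$[v,\omega_{j-1}],\quad[z_j,\omega_{j-1}]=[z_j,\omega_j],\quad[v,\omega_j].$$
Their concatenation is closed because $\omega_s\in K_v$. Since $\ell_{z_j}$ vanishes on $\Gamma_{t_j}$, the sum of $f$ along it is $\ell_v(\omega_s)=y_v=1$.

Every coboundary therefore differs from $f$ over some host edge at $v$. There are at least $N-2\beta(b)|E|$ such vertices, and one edge serves at most two of them. ∎

This completes the proof of Theorem 1 for $d=2$.

## 5 Summary and Future Work

Under parity cuts, testing higher-order clusterability has linear query complexity in every dimension $d\ge2$. A conductance gap, quantum queries and a promise of colorful expansion do not reduce it. For triangles, local spectral expansion does not reduce it either.

Our bound assumes $\epsilon\le c\psi^*$ and a sufficiently large degree bound. It does not settle the range $\psi^*\ll\epsilon$. Two further questions are whether the local spectral promise can be kept for $d\ge3$, and whether the spectral gap of the real Hodge Laplacian is equally hard to test.

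## A Proofs

### A.1 Proof of Lemma 1

Color the $i$-faces by membership in $f$, and put $a=|\operatorname{Col}(f)|$. A $d$-face containing no member of $\operatorname{Col}(f)$ is monochromatic. Two monochromatic $d$-faces sharing a $(d-1)$-face have the same color.

Call a vertex clean if no member of $\operatorname{Col}(f)$ lies within a sufficiently large constant distance. All but $O(a)$ vertices are clean. By the gallery assumption, all $d$-faces at a clean vertex have one common color. By purity, adjacent clean vertices get the same color.

Thus $O(a)$ edges leave the set of clean vertices of the first color. That set or its complement has $O(a)$ vertices. One of the colors therefore occurs on only $O(a)$ faces. ∎

### A.2 Proof of Lemma 2

Write $\operatorname{vol}S=\sum_{v\in S}D_v$, and call $S$ *small* if $\operatorname{vol}S\le(\rho/8)\operatorname{vol}V$. For the edges $E(S)$ inside a small set, the eigenvalue bound gives
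$$2w(E(S))\le\Big(\frac{\operatorname{vol}S}{\operatorname{vol}V}+\frac\rho8\Big)\operatorname{vol}S\le\frac\rho4\operatorname{vol}S.\tag{5}$$
Choose all matrix entries independently and uniformly.

**(a)** Each rank condition at $v$ fails with probability at most $2^{-m_v/2}$, and there are at most $2^D$ conditions. For large $r$, they all hold at $v$ with probability at least $1/2$. By independence, (a) holds everywhere with probability at least $2^{-N}$.

**(b)** Let $S$ be the support of $x$. It suffices to show that the nonzero blocks of $Ax$ have total weight at least $\operatorname{vol}S/4$. If $S$ is small, (a) and (5) bound that weight below by
$$(1-2\rho)\operatorname{vol}S-2w(E(S))\ge\operatorname{vol}S/4.$$

Suppose $S$ is not small. The edges meeting $S$ have weight at least $\operatorname{vol}S/2$. Failure requires $Ax$ to vanish on a subset $F$ of them with $w(F)\ge\operatorname{vol}S/4$. For fixed $x$ and $F$, this has probability $2^{-rw(F)}$. At most $2^{\rho r\operatorname{vol}S}$ vectors have support $S$. A union bound over $S,F,x$ gives failure probability at most
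$$2^{\,N+|E|-r(1/4-\rho)(\rho/8)\operatorname{vol}V}<2^{-N}$$
for large $r$. Hence some choice satisfies both (a) and (b).

**(c)** Suppose that the rows in at most $\rho N/(16D)$ blocks have a nontrivial dependency. Let $F$ be the edges whose rows occur in it, and $S$ their endpoints. The set $S$ is small. At each $v\in S$, the map $(A_{v,e})_{e\in F,\,e\ni v}$ is not surjective, so those edges have weight greater than $\rho D_v/2$. Summing gives $2w(E(S))>\rho\operatorname{vol}S/2$, contrary to (5).

**(d)** The number of words that agree with some $Ax$ outside edges of total weight at most $w(E)/2$ is at most
$$2^{|E|}\,2^{2\rho rw(E)}\,2^{rw(E)/2}<2^{rw(E)}.$$
Any remaining word differs from every $Ax$ on at least $|E|/(2D)$ edges. ∎

### A.3 An attachment lemma

All cohomology below has coefficients in $\mathbb F_2$.

**Lemma 9.** Let $Y=Z\cup\bigcup_jQ_j$ have bounded degree, where the subcomplexes $Q_j$ have bounded size and pairwise intersections in $Z$. If $H^i(Q_j,Q_j\cap Z)=0$ for all $j$, then every $i$-cochain on $Y$ satisfies
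$$\operatorname{dist}(f,B)\lesssim\operatorname{dist}(f|_Z,B)+|\delta f|.$$

*Proof.* Coboundaries on $Z$ extend to coboundaries on $Y$. After adding one and changing $a=\operatorname{dist}(f|_Z,B)$ values, we obtain $f'$ that vanishes on $Z$ and has $|\delta f'|\lesssim a+|\delta f|$. Set $f'$ to zero on each $Q_j$ where it is not a cocycle. This costs $O(|\delta f'|)$ changes. On every other $Q_j$ it is a relative cocycle, hence a relative coboundary. The primitives vanish on $Z$, so they combine. ∎

### A.4 Proof of Lemma 4

We use the following known facts. For every sufficiently large prime $p$, there are arbitrarily large pure 4-partite 3-complexes $\hat X$ of bounded degree such that:

- they have uniform coboundary expansion over $\mathbb F_2$ in degrees 0 and 1, and their vertex links have $H^1=0$ [22, Theorems 1.1 and 2.9];
- the walks on their 1-skeleta and vertex links, weighted by 3-faces, have second eigenvalue at most $\lambda'=1/(\sqrt p-3)$ [22, Theorem 2.8];
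- they are clique complexes whose type-preserving automorphisms act transitively on 3-faces [21, Theorems 1.1 and 3.5, applied to $\mathbb F_p[t]/(t^s)$ with generators $1,t,t^2,t^3$].

Delete one of the four parts. The result $X'$ is a pure clique complex satisfying (H1).

Consider a real function on its 1-skeleton, or on a vertex link, with mean zero on each part. Extending it by zero to $\hat X$ multiplies its Rayleigh quotient by $2/3$ or $1/2$, respectively. Functions constant on parts contribute only the trivial eigenvalue and negative eigenvalues. Hence $X'$ is a $2\lambda'$-local spectral expander, which gives (H2) for large $p$.

Let $f$ be a 1-cochain of $X'$ and $z$ a deleted vertex. If $f$ is a cocycle on the link of $z$, write it there as $\delta g$ and set $f(zu)=g(u)$. Otherwise set $f(zu)=0$. This extension to $\hat X$ has coboundary of size $O(|\delta f|)$. Expansion of $\hat X$, followed by restriction, gives (H4) for $X'$.

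Finally, replace every vertex by $4/\rho$ nonadjacent copies, joining all copies of adjacent vertices, and take the clique complex $X$. This preserves (H1), adds only zero eigenvalues, and ensures (H3). The copies can be added in three rounds, one for each part. Each addition attaches a cone over a connected link, whose relative $H^1$ vanishes. Lemma 9 preserves (H4). ∎

### A.5 Proof of Theorem 1 for $d\ge3$

By the main theorem of [28], there are arbitrarily large pure bounded-degree $d$-complexes $X$ with $\operatorname{dist}(f,B)\lesssim|\delta f|$ in every degree $0\le i<d$.

**The base graph.** Add loops to the 1-skeleton to make it regular and lazy, and let $W$ be its adjacency matrix. Define $\Lambda$ on $X_0\times\{0,1\}$ by joining $(u,0)$ to $(v,1)$ with weight $(W^s)_{uv}$ whenever this is positive. By Cheeger's inequality, a constant $s$ makes $\Lambda$ a base graph for $\rho=1/10$. Call $v$ the *site* of $(v,j)$. Adjacent vertices of $\Lambda$ have sites at distance at most $s$.

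**A complex encoding the system.** For each scalar variable of (1), attach the boundary of a new $d$-simplex to $X$ by identifying one vertex with the variable's site. Call the result $Y^0$.

For each scalar equation $q$ on an edge $e$, let $R_q$ be a shortest path between the two sites, together with the spheres of all variables at the endpoints of $e$. This is homotopy equivalent to a wedge of $(d-1)$-spheres. Choose a simplicial map from a triangulated $(d-1)$-sphere to $R_q$ that represents the sum of the spheres whose variables occur in $q$.

Attach its simplicial mapping cone $Q_q\supset R_q$ [17, proof of Theorem 2C.5]. The relative cohomology of $(Q_q,R_q)$ is $\mathbb F_2$ in degree $d$ and zero otherwise. Only finitely many local configurations occur, and we fix one cone for each. The resulting complex $Y_b$ has bounded degree.

**Expansion of $Y_b$.** For $i<d-1$, apply Lemma 9 to the spheres and then to the cones. This gives (R3).

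For a $(d-1)$-cochain $f$, define $\xi$ by summing $f$ over each sphere. The spheres occurring in equation $q$ together bound a $d$-chain in $Q_q$. If $q$ fails, $\delta f$ must therefore contain a $d$-face of $Q_q$. Different cones share no $d$-face, so $\operatorname{viol}(\xi)\le|\delta f|$.

A $(d-1)$-cochain with even sum on a sphere is a coboundary relative to the attaching vertex. Hence
$$\operatorname{dist}(f|_{Y^0},B)\lesssim\operatorname{dist}(f|_X,B)+|\xi|.$$
Lemmas 3 and 9 now give (R4).

For (R5), take the assignment with $y\equiv1$ from Lemma 3. Let $f$ contain one facet of each sphere whose variable is 1. If $q$ holds, then $f$ vanishes on the attaching class, so the exact sequence of $(Q_q,R_q)$ extends it to a cocycle on $Q_q$. Extend by zero on the other cones. Then $|\delta f|\lesssim\beta(b)N$. At least $N$ spheres have odd sum and no two share a facet, so $\operatorname{dist}(f,B)\ge N$.

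**Passing to a clique complex.** Let $Y'_b$ be the barycentric subdivision of $Y_b$. For an $i$-cochain $f$ on $Y_b'$, let $(\Sigma f)(\sigma)$ be its sum over the $i$-faces subdividing $\sigma$. The map $\Sigma$ is surjective, commutes with $\delta$, and does not increase size.

For $i\ge1$, write $\Sigma f=\delta g+h$ with $|h|=\operatorname{dist}(\Sigma f,B)$. Choose preimages $g',h'$ with $|h'|=|h|$. Then $f+\delta g'+h'$ has even sum on each subdivided $i$-face, so it is a coboundary on the subdivided $i$-skeleton. Thus $f$ is within $\operatorname{dist}(\Sigma f,B)$ of a coboundary on that skeleton. For $i=0$ this conclusion is immediate.

Add the subdivided $j$-faces for $j=i+1,\dots,d$. A $j$-ball has zero $H^i$ relative to its boundary, so Lemma 9 yields
$$\operatorname{dist}(f,B)\lesssim\operatorname{dist}(\Sigma f,B)+|\delta f|.$$
Hence the clique complex $Y_b'$ satisfies (R3) and (R4).

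**The graph.** Form $G_b$ from the 1-skeleton of $Y_b'$ by replacing each vertex with a clique of $d+1$ twins, and completely joining adjacent classes. Within each $Q_q\setminus R_q$, enlarge one class by a bounded amount so that the number of vertices belonging to $q$ is independent of $b$. Numbering these vertices separately for each $q$ gives (R1).

A clique can be enlarged by the whole twin class of any of its vertices. This proves purity. It also joins every $d$-face meeting a class to a fixed $d$-face inside that class by a bounded gallery, which proves (R2).

The twins can be added in $O(1)$ rounds, with the new vertices of each round pairwise nonadjacent. In the full clique complex, the link of a new twin is a cone whose apex is the original vertex. All relative cohomology of this attachment vanishes. Lemma 9 therefore preserves (R3) and (R4), and these statements involve only the $d$-skeleton.

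Finally, pull back the cochain from (R5), first along a simplicial map $Y_b'\to Y_b$ sending each face to one of its vertices, and then along the map collapsing twins. The size of its coboundary grows by at most a constant factor. Restriction to $Y_b'$ followed by $\Sigma$ recovers the original cochain, by Sperner's lemma. These two operations preserve coboundaries and do not increase size. The distance from $B$ has therefore not decreased, and (R5) holds for $G_b$. ∎
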